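\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{Two Inner Products: A Short Proof that the Minimal AutoHebb Network Converges and Stops Updating}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Levine, van Dijk and Kay extracted a minimal Hebbian model of transitive inference from their AutoHebb networks. They proved that on separable data its weights converge, that at the critical learning rate they change only finitely often, and that almost every perturbation of the fixed weights then rules out ties. Their proof of finiteness, like the classical proof for the reflection method, has to show that the limit lies on the decision hyperplanes that keep producing errors.

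We give a self-contained proof that omits this step. The inner product of the accumulated updates with a separating vector gives convergence, and their inner product with the limit gives finiteness. Each takes one displayed line. Ties are excluded because the update matrices are rational. We also give short proofs of the other two theorems of that paper, on list linking and on convergence without separability.
\end{abstract}

\section{Introduction}

A learner that changes its weights only when it is wrong raises two questions: whether the changes die out, and whether they stop altogether. Levine, van Dijk and Kay \cite{LDK} answer both for a minimal AutoHebb network trained on transitive inference (TI). They do not label any result as their main theorem. We take it to be this learning guarantee, which consists of their Theorem B.4 and the convergence result, Theorem B.1, on which it rests. Their other theorems concern list linking (B.5) and convergence without separability (G.3).

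The learning rule has a long history. It is the relaxation method of Agmon \cite{Agmon} and of Motzkin and Schoenberg \cite{MS}, with the constraints taken in arbitrary order. At the critical learning rate each update is a reflection. The simplest earlier proof of termination known to us is that of Motzkin and Schoenberg, which is written for the most violated constraint but adapts to any order. They first show that the distance to every solution is nonincreasing (Fej\'er monotonicity). They deduce convergence from compactness and the full dimension of the solution set. They then show that the limit of an infinite run would lie on every mirror used late in the run. The distance to the limit would therefore be constant, a contradiction.

Later proofs have more steps. The proof in \cite{LDK} obtains convergence from a quadratic potential and then studies the distance to the intersection of the mirrors used infinitely often. Athreya, Burdzy and Duarte \cite[Theorem 2.1]{ABD} combine Fej\'er monotonicity, such an intersection, and induction on the number of mirrors. For billiards in a cone, Barinov \cite{Barinov}, extending an argument of Sinai \cite{Sinai}, bounds the sum of the steps by a linear functional and finishes by compactness and induction on the dimension.

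In this note we prove the learning guarantee by taking two inner products. The first, with a separating vector, is an old device: it is the linear functional just mentioned, and half of Novikoff's perceptron argument \cite{Novikoff}. The second, with the limit, is the step we have not found in earlier work. It replaces the constant-distance argument of Motzkin and Schoenberg by a one-sided inequality. That inequality needs only the fact that a trial answered correctly by the limit is answered correctly by nearby weights. No result from \cite{LDK} or from the other cited works is used in any proof below.

\section{Idealized AutoHebb networks}

\paragraph{Notation.} Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. Items are vectors $x_I\in\{-1,+1\}^d$. The input for trial type $IJ$ is the concatenation $x_{IJ}=(x_I,x_J)$, so $\|x_{IJ}\|^2=2d$. In both networks below, a correct response leaves the weights unchanged.

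\subsection{The TI network}

The output on input $x$ at time $t$ is $\ip{w_t}{x}$, and its sign is the response. Here $w_t=w_0+P(t)^\top$ is the sum of fixed and plastic weights, with $P(0)=0$. In \cite{LDK}, $w_0$ is $\bar{\mathbf 1}=(1,\dots,1,-1,\dots,-1)$, with $d$ entries of each sign, or a perturbation of it. We allow any $w_0\in\mathbb R^{2d}$. An incorrect response to $x$ gives the Hebbian update
\[
w_{t+1}=M_xw_t,\qquad M_x=\mathrm{Id}-\eta xx^\top ,
\]
with learning rate $\eta>0$. Expanding the square, for every vector $v$,
\begin{equation}\label{eq:norm}
\|M_xv\|^2=\|v\|^2-2\eta(1-\eta d)\ip{v}{x}^2 .
\end{equation}
So $M_x$ does not increase norms if $\eta\le 1/d$, and it is orthogonal if $\eta=1/d$.

\subsection{The linking network}

The second network has hidden activity $h=A_tx$ and output $y=f_t(x)=\ip{b_t}{h}$. In the notation of \cite{LDK}, $A_t=W+\alpha_1P_1(t)$, $b_t^\top=\mathbf 1+\alpha_2P_2(t)$ and $\lambda_i=\alpha_i\eta$. An incorrect response gives
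\begin{equation}\label{eq:twolayer}
A_{t+1}=A_t-\lambda_1hx^\top,\qquad b_{t+1}=b_t-\lambda_2yh .
\end{equation}

\section{Tasks}

Each trial type has a correct sign $s_{IJ}=\pm1$. We call $a=s_{IJ}x_{IJ}$ its \emph{signed input}, so that the network should give a positive output on $a$. Neither update formula changes when $x$ is replaced by $-x$, and we may therefore work with signed inputs throughout.

\subsection{Transitive inference (TI)}

In TI there are $N$ ranked items, and $s_{IJ}$ records which of $I$ and $J$ ranks higher. Let $\cS$ be the finite set of signed inputs that may be presented, and let $a_0,a_1,\ldots$ be any sequence in $\cS$. The TI network evolves by
\begin{equation}\label{eq:step}
w_{t+1}=w_t+c_ta_t,\qquad c_t=\eta\max\{0,-\ip{w_t}{a_t}\}\ge0 .
\end{equation}
A zero output gives a zero update, so the convention for ties is immaterial. The items are \emph{separable} if some $w^*$ has $\ip{w^*}{a}>0$ for all $a\in\cS$.

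\subsection{TI linking (TI-L)}

In TI-L there are two lists, $x_1,\dots,x_N$ and $x_{N+1},\dots,x_{2N}$, with $N\ge2$, and $s_{ij}$ is the sign of $i-j$. The linking network has learned each list separately. It is shown the items $N$ and $N+1$ together once, and must then order all $2N$ items.

\section{Results}

\subsection{The learning guarantee for TI}\label{sec:main}

\paragraph{Plastic weight updates.} The inner product with $w^*$ gives Theorem B.1 of \cite{LDK}, including the absolute convergence of the updates.

\begin{theorem}\label{thm:conv}
Suppose the items are separable and $0<\eta\le1/d$. For every $w_0$ and every trial sequence, $\sum_tc_t<\infty$. In particular, $w_t$ and $P(t)$ converge.
\end{theorem}

\begin{proof}
Scale $w^*$ so that $\ip{w^*}{a}\ge1$ on $\cS$. By \eqref{eq:norm}, $\|w_T\|\le\|w_0\|$ for every $T$, so
\[
\sum_{t<T}c_t\le\sum_{t<T}c_t\ip{w^*}{a_t}=\ip{w^*}{w_T-w_0}\le2\|w^*\|\,\|w_0\| .\qedhere
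\]
\end{proof}

\paragraph{Learning.} Write $p=\lim_t w_t$. The inner product with $p$ gives Theorem B.4 of \cite{LDK}.

\begin{theorem}\label{thm:finite}
Let $\eta=1/d$.
\begin{enumerate}
\item[1)] For separable items, every $w_0$ and every trial sequence, only finitely many updates are nonzero.
\item[2)] Let $\epsilon>0$ and $w_0=\bar{\mathbf 1}+\xi$, with $\xi$ uniform on $[-\epsilon,\epsilon]^{2d}$. With probability $1$, the following holds for all separable sets of items and all trial sequences at once: $\ip{p}{x_{IJ}}\ne0$ for every pair $IJ$, and $p$ responds correctly to every trial type that is presented infinitely often.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Since $\cS$ is finite, once $t$ is large every $a\in\cS$ with $\ip{p}{a}>0$ also has $\ip{w_t}{a}>0$ and causes no update. Thus $c_t\ip{p}{a_t}\le0$ for all large $t$. By \eqref{eq:norm}, all the $w_t$ have the same norm, which is therefore the norm of $p$. Hence, for every large $T$,
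\begin{equation}\label{eq:key}
\|p-w_T\|^2=2\ip{p}{p-w_T}=2\sum_{t\ge T}c_t\ip{p}{a_t}\le0 ,
\end{equation}
so $w_T=p$.

2) Almost surely $w_0$ is orthogonal to no nonzero rational vector, since countably many hyperplanes have measure zero. Fix such a $w_0$. By 1), whatever the separable items and the trials, $p=Rw_0$ for a finite product $R$ of the rational orthogonal matrices $M_a$. Then $R^\top x_{IJ}$ is rational and nonzero, so $\ip{p}{x_{IJ}}=\ip{w_0}{R^\top x_{IJ}}\ne0$. A signed input $a$ presented after the last nonzero update has $\ip pa\ge0$, and therefore $\ip pa>0$.
\end{proof}

This completes the proof of the main theorem. The use of countably many null sets in part 2) comes from \cite{LDK}. Rationality removes the need to enumerate item sets and sequences of reflections, and it gives an explicit sufficient condition: the coordinates of $w_0$ are linearly independent over $\mathbb Q$.

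\subsection{The linking guarantee for TI-L}

\paragraph{Learning.} The next statement is Theorem B.5 of \cite{LDK}. We keep that paper's estimates for the readout and for the overlaps between inputs. The proof becomes shorter when hidden activity is written as a sum of adjacent differences. The first-layer update then changes a single coefficient, and one formula covers both orders of the linking pair and of the test pair.

\begin{theorem}\label{thm:link}
Fix a time $T$ and $\delta\in[0,1]$. Write $A_T=[A_L\;A_R]$, $h_i=A_Lx_i$ and $r_i=\ip{b_T}{h_i}$. Assume:
\begin{enumerate}
\item[(i)] $|\ip{x_i}{x_j}|\le d\delta$ for $i\ne j$.
\item[(ii)] $A_Rx_i=-h_i$ for all $i$, $\;r_1<\dots<r_N$, and $r_{i+N}=r_i$ for $i\le N$.
\item[(iii)] With $\Delta=r_N-r_1$, $\;g=\min_{i<N}(r_{i+1}-r_i)$, $\;D=\|h_{N+1}-h_N\|$, $\;\mu=2d\lambda_1\delta$ and
\[
K_h=\max_{i<N}\frac{\max\{\|h_{i+1}-h_i\|,\|h_{i+N+1}-h_{i+N}\|\}}{r_{i+1}-r_i},
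\]
the learning rates satisfy
\[
0\le\lambda_1<\frac1{2d},\qquad \frac1{D^2}<\lambda_2<\frac{g+\mu\Delta}{g\Delta DK_h+\mu\Delta D^2}.
\]
\end{enumerate}
Then after one trial on $x_{N,N+1}$ or on $x_{N+1,N}$, we have $f_{T+1}(x_{ij})<0<f_{T+1}(x_{ji})$ for all $1\le i<j\le2N$.
\end{theorem}

\begin{proof}
Put $z_k=h_{k+1}-h_k$ and $\beta_k=\ip{b_{T+1}}{z_k}$. For $i<j$, both signed inputs $u\in\{x_{ji},-x_{ij}\}$ have $A_Tu=z_i+\dots+z_{j-1}$. In particular, the signed linking input $a$ has hidden activity $z_N$ and output $-\Delta<0$. By \eqref{eq:twolayer}, $A_{T+1}=A_T-\lambda_1z_Na^\top$ and $b_{T+1}=b_T+\lambda_2\Delta z_N$. We must show that
\begin{equation}\label{eq:link}
f_{T+1}(u)=(\beta_i+\dots+\beta_{j-1})-\lambda_1\ip au\beta_N
\end{equation}
is positive.

The lower bound on $\lambda_2$ says that $\beta_N=\Delta(\lambda_2D^2-1)>0$. The upper bound says that $g(1-\lambda_2\Delta DK_h)>\mu\beta_N$. For $k\ne N$, Cauchy--Schwarz therefore gives
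\[
\beta_k\ge(r_{k+1}-r_k)(1-\lambda_2\Delta DK_h)>\mu\beta_N\ge0 .
\]
If $i\le N<j$, the sum in \eqref{eq:link} is at least $\beta_N$, while $\lambda_1\ip au\le2d\lambda_1<1$. Otherwise $i\ne N$ and $j\ne N+1$, and the sum exceeds $\mu\beta_N$. Here $\ip au$ equals $\ip{x_N}{x_i}+\ip{x_{N+1}}{x_j}$ or $-\ip{x_N}{x_j}-\ip{x_{N+1}}{x_i}$. Both are at most $2d\delta$ by (i), so $\lambda_1\ip au\le\mu$. In each case \eqref{eq:link} is positive.
\end{proof}

\section{Discussion}

Section \ref{sec:main} has a simple geometric meaning. Weights near $p$ can err only on trials where $p$ is itself wrong or undecided, so their updates cannot increase the inner product with $p$. On a sphere, such updates cannot bring the weights closer to $p$. The weights can thus converge to $p$ only by arriving there.

Table \ref{tab:compare} lists the steps that this removes. The proof of Motzkin and Schoenberg is already short, and the saving over it consists of two steps. Their convergence lemma for Fej\'er monotone sequences gives way to one telescoping sum, and nothing has to be proved about which mirrors contain the limit.

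\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of proofs that the reflections terminate.}}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
 & \cite{LDK} & \cite{ABD} & \cite{MS} & Section \ref{sec:main}\\
\midrule
Monotonicity of the distance to solutions & $\bullet$ & $\bullet$ & $\bullet$ & \\
Extraction of convergent subsequences & & $\bullet$ & $\bullet$ & \\
Locating the limit relative to the mirrors & $\bullet$ & $\bullet$ & $\bullet$ & \\
Distance to an intersection of mirrors & $\bullet$ & $\bullet$ & & \\
Induction on the number of mirrors & & $\bullet$ & & \\
Telescoping sum of the updates & $\bullet$ & & & $\bullet$\\
Reflections are isometries & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$\\
\bottomrule
\end{tabular}
\end{table}

Appendix \ref{app} contains two complements, neither of which is needed above. The first is the remaining theorem of \cite{LDK}. The second applies the identity in \eqref{eq:key} at a point of the trajectory in place of its limit, which gives an explicit bound on the number of updates.

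\appendix

\section{Supplementary mathematical statements}\label{app}

\paragraph{Convergence without separability.} Theorem G.3 of \cite{LDK} is a case of known results on products of contractions \cite{AA,EKN,Lin}. The proofs in \cite{LDK,Lin} take a convergent subsequence and follow it up to the first map that moves its limit. The mechanism below is the same, but choosing a point of least norm removes the need to track these times.

\begin{theorem}\label{thm:nosep}
If $0<\eta<1/d$, then $w_t$ and $P(t)$ converge for all items, every $w_0$ and every trial sequence.
\end{theorem}

\begin{proof}
By \eqref{eq:norm}, the closure $K$ of $\{w_0,w_1,\dots\}$ is compact. Let $p\in K$ have least norm. If $M_ap\ne p$, then $\|M_ap\|<\|p\|$ by \eqref{eq:norm}, so $M_a$ sends a neighborhood of $p$ outside $K$ and is never applied there. Since $\cS$ is finite, there is a ball about $p$ in which only maps fixing $p$ are applied. These satisfy $\|M_aw-p\|=\|M_a(w-p)\|\le\|w-p\|$. So every smaller ball about $p$ is entered, because $p\in K$, and is never left.
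\end{proof}

The same argument also covers $\eta=1/d$ for separable items if $p\in K$ is chosen to maximize $\ip{w^*}{p}$. If $\ip pa<0$, then $\ip{w^*}{M_ap}>\ip{w^*}{p}$, so $M_a$ again sends a neighborhood of $p$ outside $K$. If $\ip pa>0$, then weights near $p$ answer $a$ correctly. As before, only maps fixing $p$ are applied near $p$, and $w_t\to p$. These maps now preserve the distance to $p$, so that distance is eventually zero. Thus one argument yields convergence in both regimes as well as termination.

\paragraph{The number of updates.} Burdzy and Duarte \cite[Theorem 4.4]{BD} bound the number of reflections for general half-spaces. Their bound grows by a factor $308r^{-5}$ for each additional half-space, where $r$ is a normalized radius of a ball of solutions. We follow their induction on the number of half-spaces and use the two inner products in place of their geometric estimates.

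\begin{proposition}
Let $\eta=1/d$ and $\gamma>0$, and suppose a unit vector $w^*$ has $\ip{w^*}{a}\ge\gamma\|a\|$ for all $a\in\cS$. For every $w_0$ and every trial sequence, there are fewer than $(1+4/\gamma^2)^{|\cS|}$ nonzero updates.
\end{proposition}

\begin{proof}
Discard the zero updates and put $C=1+4/\gamma^2$. We show by induction on $k$ that a run of $n$ consecutive updates using $k$ distinct signed inputs has $n+1\le C^k$. This is clear for $k=0$. For $k\ge1$, cut the run from the left into $q\ge1$ \emph{rounds}, each ending as soon as it has used all $k$ inputs, and a remainder that uses fewer. The induction hypothesis applies to the remainder and to each round without its last update, so $n+1\le(q+1)C^{k-1}$. It remains to show that $q\le4/\gamma^2$.

Join successive weights by segments. Take a round of least Euclidean length $\ell>0$, and let $v$ be its first vertex. An update on $a$ crosses the hyperplane $a^\perp$, so $|\ip va|\le\ell\|a\|$ for each of the $k$ inputs. Let $v'$ be either endpoint of the run, and let $L$ be the length of the path between $v$ and $v'$. Taking inner products of the updates on this path, first with $w^*$ and then with $v$, gives $\|v-v'\|\ge\gamma L$ and $|\ip{v}{v-v'}|\le\ell L$. Since $\|v\|=\|v'\|$,
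\[
\gamma^2L^2\le\|v-v'\|^2=2\ip{v}{v-v'}\le2\ell L .
\]
Thus $L\le2\ell/\gamma^2$ on each side of $v$. The whole run has length at least $q\ell$, so $q\le4/\gamma^2$.
\end{proof}

\end{document}
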